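\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\X}{\mathbb{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\PPM}{PPM}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\title{Exact Conditions Linking Universal Coding\\ and Prediction on
  Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A universal measure compresses the output of every stationary
  ergodic source to the entropy rate. Must its conditional
  probabilities approach the true ones? D\k{e}bowski and Steifer
  proved that they do, on average and on all Martin-L\"of random
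  points, if the code length of the $n$-th symbol is uniformly
  $o(\sqrt{n/\ln n})$. They asked whether this bound is needed. We
  determine exactly what is needed. For total variation and for
  guessing, the bound can be dropped, and the theorem extends to an
  equivalence between estimation and coding with truncated code
  lengths. We also identify the generic points on which this
  equivalence holds. For the Kullback-Leibler divergence, which their
  proof in fact controls, a bound $b_n$ suffices if and only if
  $\sum_n n^{-1}\exp(-cn/b_n)$ converges for every $c>0$. The reverse
  passage, from estimation to coding, is valid if and only if this
  series converges for some $c>0$. The critical order is thus
  $n/\ln\ln n$. The same test solves a problem of Ryabko and Hutter
  from 2006.
  \\
  \textbf{Keywords}: algorithmic randomness; stationary ergodic
  processes; universal coding; universal prediction; Kullback-Leibler
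  divergence
  \\
  \textbf{MSC 2020}: 94A29, 62M20, 03D32
\end{abstract}

\section{Introduction}
\label{secIntro}

Symbols $x_1,x_2,\ldots$ from a finite alphabet are emitted by an
unknown stationary ergodic source $P$, and a forecaster models them by
a measure $R$. There are three usual ways to judge the model. As a
code, it should make $-\frac1n\ln R(x_1^n)$ converge to the entropy
rate $h_P$. As an estimator, it should make $R(\cdot|x_1^n)$ close to
$P(\cdot|x_1^n)$ on average over time. As a predictor, it should attain
the least possible error rate by guessing the symbol that it finds most
likely. A model that meets a requirement for all sources is called
universal in the respective sense. We study when one kind of
universality implies another.

D\k{e}bowski and Steifer \cite{DS} studied this question on
Martin-L\"of random points. Their main theorem says that a universal
measure is a universal forward estimator in total variation, provided
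that
\begin{align}
  \label{DScond}
  -\ln R(x_{n+1}|x_1^n)\le\epsilon_n\sqrt{n/\ln n},
  \qquad \epsilon_n\to0,
\end{align}
for all strings $x_1^{n+1}$. The induced predictor, if computable, is
then universal too. Their proof gives more, namely that the average
Kullback-Leibler (KL) divergence of the conditional distributions tends
to zero. They left open whether (\ref{DScond}) is necessary. The later
paper \cite{D23} avoids the condition by changing the predictor, and
the theorem is still applied in its conditional form in \cite{Leshem}.

Closely related results are found in the literature on merging of
opinions. Lehrer and Smorodinsky \cite{LS} proved that if
$\ln[P(X_1^n)/R(X_1^n)]=o(n)$ almost surely, then the average total
variation distance vanishes almost surely. They also gave a converse
under an additional assumption on one-step likelihood ratios. Vovk
\cite{Vovk87,Vovk09} and Fujiwara \cite{Fujiwara} bounded sums of
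Hellinger and R\'enyi divergences on individual points. The mere
removal of (\ref{DScond}) for total variation is a short step from
these works, but they do not decide what happens to the average KL
divergence. Summable KL divergences on random points are studied in
\cite{HWZ}. For averages, the best result known to us besides
\cite{DS} is by D.~Ryabko and Hutter \cite{RH}. They obtained almost
sure convergence from $R(x_1^n)\ge e^{-b_n}P(x_1^n)$ with
$\sum_nb_n^2/n^2<\infty$, and asked whether $b_n=o(n)$ is enough. Both
results stop below the order $\sqrt n$.

In this paper we replace (\ref{DScond}) by necessary and sufficient
conditions. For total variation, we show that a computable measure $R$
is a universal forward estimator if and only if, on all random points
and for all $M>0$,
\begin{align}
  \label{Trunc}
  \limsup_{n\to\infty}\frac1n\sum_{i=0}^{n-1}
  \min\{M,-\ln R(x_{i+1}|x_1^i)\}\le h_P
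\end{align}
(Theorem \ref{theoForward}). Every universal measure satisfies
(\ref{Trunc}). Full randomness is not required either. Among the points
with the correct frequencies of strings, criterion (\ref{Trunc}) is
valid exactly on those which no computable measure compresses below
$h_P$ (Theorem \ref{theoPoints}). Optimal guessing follows on all such
points (Theorem \ref{theoPredictor}).

For the KL divergence, some bound $-\ln R(x_{n+1}|x_1^n)\le b_n$ is
indispensable, and its effect is governed by the number
\begin{align}
  \label{Kappa}
  \kappa(b):=\inf\Big\{c>0:\ \sum_{n=1}^\infty\frac1n
  \exp\Big(-\frac{cn}{b_n}\Big)<\infty\Big\}\in[0,\infty].
\end{align}
Our main result, Theorem \ref{theoMain}, states that the worst-case
upper limit of the average KL divergence of a universal measure equals
$\kappa(b)$. It also states that universal KL estimation implies
universal coding if and only if $\kappa(b)<\infty$. Hence the two
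notions coincide if $\kappa(b)=0$, estimation is strictly stronger if
$0<\kappa(b)<\infty$, and they are incomparable if $\kappa(b)=\infty$.
Since $\kappa(b)=c$ for $b_n\sim cn/\ln\ln n$, the scale
$\sqrt{n/\ln n}$ in (\ref{DScond}) can be raised to $n/\ln\ln n$ and no
further. As a consequence, the exact condition in the problem of Ryabko
and Hutter is $\kappa(b)=0$ (Theorem \ref{theoDomination}).

Section \ref{secPrelim} collects the preliminaries: notation
(Subsection \ref{secNotation}), randomness and universality (Subsection
\ref{secRandom}), inequalities for divergences (Subsection
\ref{secIneq}), and known effectivizations (Subsection \ref{secKnown}).
Section \ref{secMain} presents the results on the speed of estimation
(Subsection \ref{secSpeed}), forward estimators (Subsection
\ref{secForward}), induced predictors (Subsection \ref{secPredictors}),
KL estimators (Subsections \ref{secKL} and \ref{secSpoilt}), and
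dominating measures (Subsection \ref{secDomination}).

\section{Preliminaries}
\label{secPrelim}

This section fixes the terminology, which follows \cite{DS}, and puts
some known tools into the form that we need.

\subsection{Notation}
\label{secNotation}

The alphabet is $\X=\{a_1,\ldots,a_D\}$ with $D\ge2$. Points are
sequences $x\in\X^{\mathbb N}$, we write $x_j^k=(x_j,\ldots,x_k)$, and
$X_i$ are the coordinate variables. Two-sided points, used in
\cite{DS}, would do equally well, since only positive coordinates enter
our statements. Measures are probability measures,
$P(w):=P(X_1^{|w|}=w)$ and $P(a|w):=P(wa)/P(w)$. A measure is
\emph{positive} if all strings have positive probability. Logarithms
are natural and $\E$ is the expectation under $P$. For distributions
$p,r$ on $\X$ we put
\begin{align*}
  \norm{p-r}:=\sum_a|p(a)-r(a)|,\qquad
  \KL(p,r):=\sum_ap(a)\ln\frac{p(a)}{r(a)}.
\end{align*}
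Given measures $P,R$ and a point $x$, we write $p_i:=P(\cdot|x_1^i)$,
$r_i:=R(\cdot|x_1^i)$, and
\begin{align*}
  \rho_n:=\ln\frac{P(x_1^n)}{R(x_1^n)},\qquad
  K_n:=\sum_{i<n}\KL(p_i,r_i),
\end{align*}
where sums over $i<n$ start at $i=0$. The entropy rate and the
unpredictability rate of a stationary measure $P$ are
\begin{align*}
  h_P:=\lim_{k\to\infty}\E[-\ln P(X_{k+1}|X_1^k)],\qquad
  u_P:=\lim_{k\to\infty}\E[1-\max_aP(a|X_1^k)].
\end{align*}
A point is \emph{$P$-generic} if each string $w$ occurs in it with
limiting frequency $P(w)$.

\subsection{Randomness and universality}
\label{secRandom}

The source $P$ need not be computable. As in \cite{DS,RS}, a point is
\emph{$1$-$P$-random} if for some representation $s$ of $P$ it lies
outside $\bigcap_mO_m$ whenever the open sets $O_m$ are uniformly
computably enumerable in $s$ and $P(O_m)\le2^{-m}$. All we use about a
representation is that it computes $P$. The $1$-$P$-random points form
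a set of $P$-measure one and satisfy $P(x_1^n)>0$ for all $n$.

\begin{Definition}[universality]
  A computable positive measure $R$ is called a $1$-universal measure,
  a $1$-universal forward estimator, or a $1$-universal KL estimator
  if, respectively,
  \begin{align*}
    -\frac1n\ln R(x_1^n)\to h_P,\qquad
    \frac1n\sum_{i<n}\norm{p_i-r_i}\to0,\qquad\text{or}\qquad
    \frac{K_n}{n}\to0
  \end{align*}
  for all stationary ergodic $P$ and all $1$-$P$-random $x$. A
  computable function $f:\X^*\to\X$ is a $1$-universal predictor if for
  all such $P$ and $x$,
  \begin{align}
    \label{Errors}
    \frac1n\sum_{i<n}\ind{x_{i+1}\ne f(x_1^i)}\to u_P.
  \end{align}
\end{Definition}

Positivity is no restriction here, as each string begins a random point
of the uniform measure. By the Pinsker inequality
$\norm{p-r}^2\le2\KL(p,r)$, KL estimators are forward estimators. We
use the PPM measure only in examples. It is $1$-universal, its values
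are exactly computable rationals, and $\PPM(a|w)\ge(|w|+D)^{-3}$, see
\cite[Subsection 3.5]{DS}.

\subsection{Inequalities for divergences}
\label{secIneq}

For $t<1$, we use a multiple of the R\'enyi divergence of order $1-t$,
\begin{align*}
  B_t(p,r):=-\ln\sum_{a:\,p(a)>0}p(a)^{1-t}r(a)^t.
\end{align*}
Inequality (\ref{IneqA}) below is due to Gilardoni \cite{Gilardoni},
and comparisons of the type (\ref{IneqB}) appear in Haussler and Opper
\cite{HO}. We include proofs because the constants matter.

\begin{Proposition}[comparison of divergences]
  \label{propIneq}
  Let $0<t<1$ and let $r(a)>0$ whenever $p(a)>0$. Then
  \begin{align}
    \label{IneqA}
    B_t(p,r)\ge\tfrac12t(1-t)\norm{p-r}^2.
  \end{align}
  If $p\le e^br$ for some $b>0$, then also
  \begin{align}
    \label{IneqB}
    B_t(p,r)&\ge\frac{(1-t)(1-e^{-tb})}{b}\KL(p,r),
    \\
    \label{IneqC}
    -B_{-t}(p,r)&\le t(1+t)e^{tb}\KL(p,r).
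  \end{align}
\end{Proposition}
\begin{proof}
  Let $g$ be the distribution proportional to $p^{1-t}r^t$. Then
  $B_t(p,r)=(1-t)\KL(g,p)+t\KL(g,r)$. Now (\ref{IneqA}) follows from
  the Pinsker inequality, the bound $(1-t)u^2+tv^2\ge t(1-t)(u+v)^2$,
  and the triangle inequality.

  For the other claims, let $\tau=\pm t$ and define
  \begin{align*}
    \psi(\ell)&:=\ell-1+e^{-\ell}=\int_0^\ell(1-e^{y-\ell})\,dy,
    \\
    \phi_\tau(\ell)&:=1-\tau+\tau e^{-\ell}-e^{-\tau\ell}
    =\tau(1-\tau)\int_0^\ell(1-e^{y-\ell})e^{-\tau y}\,dy.
  \end{align*}
  Put $\ell_a:=\ln[p(a)/r(a)]\le b$ and $z:=r(\{a:p(a)=0\})$. With sums
  over the support of $p$, we have
  \begin{align}
    \label{Sums}
    \KL(p,r)=\sum_ap(a)\psi(\ell_a)+z,\qquad
    B_\tau\ge1-e^{-B_\tau}=\sum_ap(a)\phi_\tau(\ell_a)+\tau z.
  \end{align}
  For $\ell\ne0$, the ratio $\phi_\tau(\ell)/[\tau(1-\tau)\psi(\ell)]$
  is a weighted mean of $e^{-\tau y}$ over $y$ between $0$ and $\ell$.
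  For $\tau=-t$ and $\ell\le b$ this mean is at most $e^{tb}$, so
  (\ref{Sums}) gives (\ref{IneqC}). For $\tau=t$ and $\ell<0$ it is at
  least $1$. For $\tau=t$ and $0<\ell\le b$, both the weight and
  $e^{-ty}$ decrease in $y$. By Chebyshev's integral inequality, the
  mean is then at least
  \begin{align*}
    \frac1\ell\int_0^\ell e^{-ty}\,dy\ge\frac1b\int_0^be^{-ty}\,dy
    =\frac{1-e^{-tb}}{tb}.
  \end{align*}
  The last number is below $1$, so (\ref{Sums}) gives (\ref{IneqB}).
\end{proof}

\subsection{Known effectivizations}
\label{secKnown}

We need the effective Birkhoff theorem \cite{Vyugin} and the effective
Shannon-McMillan-Breiman theorem \cite{Hochman,Hoyrup}, relativized as
in \cite[Proposition 6 and Theorem 2]{DS}.

\begin{Proposition}[effective ergodic theorems]
  \label{propErgodic}
  If $P$ is stationary ergodic, then every $1$-$P$-random point $x$ is
  $P$-generic and satisfies $-\frac1n\ln P(x_1^n)\to h_P$.
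\end{Proposition}

The next proposition applies the martingales of Vovk
\cite{Vovk87,Vovk09} and Fujiwara \cite{Fujiwara} to countably many
orders at once.

\begin{Proposition}[effective Vovk inequality]
  \label{propVovk}
  Let $P$ be any measure and let $R$ be a computable positive measure.
  Let $t_k<1$ and $\omega_k>0$ be computable sequences with
  $\sum_k\omega_k<\infty$. For each $1$-$P$-random point there is a
  constant $C>0$ such that for all $k$ and $n$,
  \begin{align}
    \label{Vovk}
    \sum_{i<n}B_{t_k}(p_i,r_i)\le t_k\rho_n-\ln\omega_k+C.
  \end{align}
\end{Proposition}
\begin{proof}
  By the definition of $B_t$, for each $k$ the process
  \begin{align*}
    Z_{k,n}:=\prod_{i<n}
    \Big(\frac{r_i(x_{i+1})}{p_i(x_{i+1})}\Big)^{t_k}e^{B_{t_k}(p_i,r_i)}
    =\exp\Big(\sum_{i<n}B_{t_k}(p_i,r_i)-t_k\rho_n\Big)
  \end{align*}
  is a nonnegative $P$-martingale starting at $1$. Fix an integer
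  $A\ge\sum_k\omega_k$. Let $O_m$ consist of the points with
  $P(x_1^n)>0$ and $\omega_kZ_{k,n}>A2^m$ for some $k,n$. These open
  sets are uniformly computably enumerable in any representation of
  $P$. Ville's maximal inequality gives
  $P(O_m)\le\sum_k\omega_k/(A2^m)\le2^{-m}$. A random point avoids some
  $O_m$, which yields (\ref{Vovk}).
\end{proof}

Taking $t_k=1/2$ and using $B_{1/2}\ge0$, we recover the familiar fact
that
\begin{align}
  \label{Lower}
  \inf_n\rho_n>-\infty\quad\text{on $1$-$P$-random points.}
\end{align}
For stationary ergodic $P$, Proposition \ref{propErgodic} then gives
$\liminf_n-\frac1n\ln R(x_1^n)\ge h_P$ on these points. So to prove
that $R$ is $1$-universal, it is enough to bound the upper limit.
Moreover, $1$-universality amounts to $\rho_n=o(n)$.

\section{Main results}
\label{secMain}

We first treat total variation and guessing, where conditional
probabilities may be arbitrarily small. Then we turn to the KL
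divergence.

\subsection{Speed of estimation}
\label{secSpeed}

In expectation, the Pinsker inequality bounds
$W_n:=\sum_{i<n}\norm{p_i-r_i}^2$ by $2\rho_n$. On individual points,
the same holds up to an iterated logarithm term.

\begin{Theorem}[effective Pinsker theorem]
  \label{theoPinsker}
  Let $P$ be any measure, let $R$ be a computable positive measure, and
  put $\bar\rho_n:=\max\{\rho_n,3\}$. For each $1$-$P$-random point and
  each $\epsilon>0$ there is a $C$ such that for all $n$,
  \begin{align}
    \label{Pinsker}
    W_n\le2\bar\rho_n+(4+\epsilon)\sqrt{\bar\rho_n\ln\ln\bar\rho_n}+C.
  \end{align}
  Neither of the constants $2$ and $4$ can be lowered.
\end{Theorem}
\begin{proof}
  As usual for iterated logarithm bounds, take a rational $\theta>1$,
  $t_k:=\theta^{-k}$, and $\omega_k:=k^{-\theta}$. By (\ref{IneqA}) and
  (\ref{Vovk}), for all $k\ge1$,
  \begin{align*}
    W_n\le\frac{2}{1-t_k}
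    \Big(\bar\rho_n+\frac{\theta\ln k+C}{t_k}\Big).
  \end{align*}
  If $\bar\rho_n$ is large, choose $k$ with
  $t_k\le\sqrt{(\ln\ln\bar\rho_n)/\bar\rho_n}<\theta t_k$. Then
  $\ln k\le\ln\ln\bar\rho_n+O(1)$, and the right side is at most
  $2\bar\rho_n+(2+2\theta^2+o(1))\sqrt{\bar\rho_n\ln\ln\bar\rho_n}$ as
  $\bar\rho_n\to\infty$. For bounded $\bar\rho_n$, take $k=1$. Choosing
  $\theta$ close to $1$ gives (\ref{Pinsker}).

  For sharpness, let $P$ be uniform over $\X=\{-1,1\}$ and let
  $r_i(a)=(1+a\delta_i)/2$ with $\delta_i=(i+2)^{-1/2}$. Then
  $W_n=\sum_{i<n}\delta_i^2\to\infty$. As $\sum_i\delta_i^3<\infty$, the
  Taylor expansion gives $W_n=2\rho_n+2S_n+O(1)$ for
  $S_n:=\sum_{i<n}\delta_ix_{i+1}$. Kolmogorov's law of the iterated
  logarithm shows that almost surely $W_n\sim2\rho_n$ and
  $\limsup_nS_n/\sqrt{2W_n\ln\ln W_n}=1$. Hence
  $\limsup_n(W_n-2\rho_n)/\sqrt{\rho_n\ln\ln\rho_n}=4$ almost surely.
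\end{proof}

In particular, $\rho_n=o(n)$ implies $W_n=o(n)$, which is an effective
form of the theorem of Lehrer and Smorodinsky \cite{LS}.

\subsection{Forward estimators}
\label{secForward}

A few very costly symbols can ruin a code without harming the
estimator. This suggests working with the truncated code length
\begin{align*}
  \Lambda_n^M(R):=\sum_{i<n}\min\{M,-\ln r_i(x_{i+1})\},
\end{align*}
which appears in (\ref{Trunc}). We also want to admit points that are
not random. There $p_i$ may be undefined, so we compare $R$ with Markov
approximations of $P$.

Let $P$ be stationary. For each $k\ge1$ fix a Markov measure $Q_k$ of
order $k$, with a uniform initial block and positive rational
transition probabilities, such that $Q_k(a|w)\ge e^{-1/k}P(a|w)$
whenever $|w|=k$ and $P(w)>0$. For such $w$ we have
$\norm{Q_k(\cdot|w)-P(\cdot|w)}\le2/k$. Each $Q_k$ is computable, and
on $P$-generic points,
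\begin{align}
  \label{Eta}
  -\frac1n\ln Q_k(x_1^n)\to\E[-\ln Q_k(X_{k+1}|X_1^k)]=:h_P+\eta_k,
\end{align}
where $0\le\eta_k\to0$. Following the mixture idea of B.~Ryabko
\cite{BR}, let $U:=\sum_{j\ge1}2^{-j}Q^{(j)}$, where $Q^{(j)}$
effectively enumerates all Markov measures of all orders with a uniform
initial block and positive rational transition probabilities. By
(\ref{Eta}), $\limsup_n-\frac1n\ln U(x_1^n)\le h_P$ on all $P$-generic
points. Thus $U$ is $1$-universal.

\begin{Definition}[consistency and incompressibility]
  Let $x$ be $P$-generic and let $q_i^k:=Q_k(\cdot|x_1^i)$. A positive
  measure $R$ is consistent at $x$ if
  \begin{align*}
    d_k:=\limsup_{n\to\infty}\frac1n\sum_{i<n}\norm{q_i^k-r_i}
  \end{align*}
  tends to $0$ as $k\to\infty$. The point $x$ is $P$-incompressible if
  $\liminf_n-\frac1n\ln G(x_1^n)\ge h_P$ for every computable positive
  measure $G$.
\end{Definition}

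Consistency does not depend on the choice of $Q_k$, since $q_i^k$ is
within $2/k$ of $P(\cdot|x_{i-k+1}^i)$ outside a set of times of
density zero. By Subsection \ref{secKnown}, random points of a
stationary ergodic measure are incompressible. So are many other
points, for instance all generic points of a measure with $h_P=0$.

\begin{Theorem}[criterion of consistency]
  \label{theoPoints}
  Let $P$ be stationary and let $x$ be $P$-generic.
  \begin{enumerate}
  \item[(i)] If $x$ is $P$-incompressible, then a computable positive
    measure $R$ is consistent at $x$ if and only if (\ref{Trunc}) holds
    for all $M>0$.
  \item[(ii)] Otherwise, some $1$-universal measure $R$ satisfies
    $\limsup_n-\frac1n\ln R(x_1^n)\le h_P$, and hence (\ref{Trunc}),
    but is not consistent at $x$.
  \end{enumerate}
\end{Theorem}
\begin{proof}
  The function $u\mapsto\min\{M,-\ln u\}$ has Lipschitz constant $e^M$,
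  so
  \begin{align}
    \label{Lip}
    \limsup_{n\to\infty}\frac1n
    \big|\Lambda_n^M(R)-\Lambda_n^M(Q_k)\big|\le e^Md_k.
  \end{align}

  (i) By (\ref{Eta}) and (\ref{Lip}), the left side of (\ref{Trunc}) is
  at most $h_P+\eta_k+e^Md_k$. Hence consistency implies (\ref{Trunc}).

  Conversely, assume (\ref{Trunc}). For a rational $\epsilon\in(0,1)$,
  let $\tilde R$ have conditional distributions
  $\tilde r_i:=(1-\epsilon)r_i+\epsilon/D$. With $M:=\ln(D/\epsilon)$
  and $\epsilon':=-\ln(1-\epsilon)$ we have
  $-\ln\tilde R(x_1^n)\le\Lambda_n^M(R)+n\epsilon'$. Let $G$ be the
  computable positive measure with $G(a|w)$ proportional to
  $\sqrt{Q_k(a|w)\tilde R(a|w)}$. Then
  \begin{align*}
    \sum_{i<n}B_{1/2}(q_i^k,\tilde r_i)
    =-\tfrac12\ln Q_k(x_1^n)-\tfrac12\ln\tilde R(x_1^n)+\ln G(x_1^n).
  \end{align*}
  By (\ref{Eta}), (\ref{Trunc}), and incompressibility, the right side
  is at most $n(\eta_k+\epsilon')/2+o(n)$. Inequality (\ref{IneqA}),
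  the Cauchy-Schwarz inequality, and $\norm{\tilde r_i-r_i}\le2\epsilon$
  give $d_k\le2\sqrt{\eta_k+\epsilon'}+2\epsilon$. Letting
  $\epsilon\to0$, we get $d_k\le2\sqrt{\eta_k}\to0$.

  (ii) Let $G$ witness that $x$ is not incompressible and put
  $R:=(U+G)/2$. As $R\ge U/2$, this measure is $1$-universal and has
  the required upper limit. As $R\ge G/2$, we have
  $\liminf_n-\frac1n\ln R(x_1^n)<h_P$. Let $M\ge1$. Since
  $-u\ln u\le Me^{-M}$ for $u\le e^{-M}$, genericity gives
  \begin{align*}
    \lim_{n\to\infty}\frac{\Lambda_n^M(Q_k)}{n}
    &\ge\E\min\{M,-\ln P(X_{k+1}|X_1^k)\}-\frac{2e^M}{k}
    \\
    &\ge h_P-DMe^{-M}-\frac{2e^M}{k}.
  \end{align*}
  If $R$ were consistent, then (\ref{Lip}) with $k\to\infty$ and next
  $M\to\infty$ would yield $\liminf_n-\frac1n\ln R(x_1^n)\ge h_P$, a
  contradiction.
\end{proof}

On random points this becomes a characterization of the property
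studied in \cite{DS}.

\begin{Theorem}[characterization of forward estimators]
  \label{theoForward}
  A computable positive measure is a $1$-universal forward estimator if
  and only if (\ref{Trunc}) holds for all $M>0$, all stationary ergodic
  $P$, and all $1$-$P$-random $x$. In particular, every $1$-universal
  measure is a $1$-universal forward estimator.
\end{Theorem}
\begin{proof}
  Let $x$ be $1$-$P$-random. By Proposition \ref{propErgodic} and
  (\ref{Eta}), $\frac1n\ln[P(x_1^n)/Q_k(x_1^n)]\to\eta_k$. Theorem
  \ref{theoPinsker} applied to $Q_k$ gives
  $\limsup_n\frac1n\sum_{i<n}\norm{p_i-q_i^k}\le\sqrt{2\eta_k}$. By the
  triangle inequality, $R$ is consistent at $x$ if and only if
  $\frac1n\sum_{i<n}\norm{p_i-r_i}\to0$. It remains to apply Theorem
  \ref{theoPoints}(i).
\end{proof}

\subsection{Induced predictors}
\label{secPredictors}

The induced predictor $f_R(w)$ is the first symbol that maximizes
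$R(\cdot|w)$. It may be uncomputable even if $R$ is computable. We
therefore call a predictor $f$ \emph{nearly induced} by $R$ if
$R(f(w)|w)\ge\max_aR(a|w)-\delta_{|w|}$ for all $w$ and some
$\delta_n\to0$. Every computable positive $R$ nearly induces a
computable predictor, found by maximizing rational approximations.

\begin{Theorem}[effective induced prediction]
  \label{theoPredictor}
  Let $P$ be stationary, let $x$ be $P$-generic and $P$-incompressible,
  and let $R$ be consistent at $x$. Then every computable predictor
  nearly induced by $R$ satisfies (\ref{Errors}). In particular, every
  computable predictor nearly induced by a $1$-universal measure is
  $1$-universal.
\end{Theorem}
\begin{proof}
  Put $e_i:=\ind{x_{i+1}=f(x_1^i)}$ and $\mu_i:=q_i^k(f(x_1^i))$. For a
  rational $\tau>0$, let $G_\pm(a|w)$ be proportional to
  $Q_k(a|w)\exp(\pm\tau\ind{a=f(w)})$. By Hoeffding's lemma, the
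  normalizing constant at time $i$ is at most
  $\exp(\pm\tau\mu_i+\tau^2/8)$. Hence
  \begin{align*}
    \pm\tau\sum_{i<n}(e_i-\mu_i)
    \le-\ln Q_k(x_1^n)+\ln G_\pm(x_1^n)+n\tau^2/8.
  \end{align*}
  By (\ref{Eta}) and incompressibility, the right side is at most
  $n(\eta_k+\tau^2/8)+o(n)$. As $f$ is nearly induced, we have
  $0\le\max_aq_i^k(a)-\mu_i\le\norm{q_i^k-r_i}+\delta_i$. By
  genericity, the averages of $\max_aq_i^k(a)$ tend to
  $\E\max_aQ_k(a|X_1^k)$. Altogether,
  \begin{align*}
    \limsup_{n\to\infty}
    \Big|\frac1n\sum_{i<n}e_i-\E\max_aP(a|X_1^k)\Big|
    \le\frac{\eta_k}{\tau}+\frac\tau8+d_k+\frac2k.
  \end{align*}
  Let $k\to\infty$ and then $\tau\to0$. The last claim follows from
  Theorem \ref{theoPoints}(i).
\end{proof}

The closing question of \cite{DS} is whether a $1$-universal measure
with very small conditional probabilities can induce a $1$-universal
predictor. Any computable speed of decay is possible. Take a computable
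sequence $z$ without limiting symbol frequencies and computable
integers $g_n\ge1$. Modify $\PPM$ only after the prefixes $z_1^n$,
giving probability $2^{-g_n}$ to $z_{n+1}$ and sharing the rest
equally. A generic point differs from $z$, so the new measure is
$1$-universal. Its induced predictor is computable, and Theorem
\ref{theoPredictor} applies.

The other proviso of \cite{DS}, computability of $f_R$, cannot be
dropped even from the conclusion (\ref{Errors}) alone. The use of a
monotonically approximable random point below follows Hutter and
Muchnik \cite{HM}.

\begin{Theorem}[exact maximization can fail]
  For $\X=\{0,1\}$ there are a $1$-universal measure $R$ with
  $R(a|w)\ge(|w|+2)^{-3}$ and a point $y$, $1$-random for the uniform
  measure, such that $f_R(y_1^n)\ne y_{n+1}$ for all $n$.
\end{Theorem}
\begin{proof}
  Let $y$ be the binary expansion of $\alpha=1-\Omega$, where $\Omega$
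  is Chaitin's number. Then $y$ is $1$-random and $\alpha$ is the limit
  of a computable decreasing sequence of rationals $\alpha_m$
  \cite{DH}. Put $\delta(w):=2^{-|w|-m-2}$ for the least $m\ge0$ with
  $\alpha_m<0.w1$, and $\delta(w):=0$ if there is none. This is a
  computable real function. Let $Q(1|w):=1/2+\delta(w)$. We have
  $f_Q(y_1^n)=1$ exactly if $\alpha<0.y_1^n1$, that is, if $y_{n+1}=0$.
  Also $Q(w)\ge c2^{-|w|}$ for $c:=\prod_{i\ge1}(1-2^{-i})>0$.

  By (\ref{Lower}), some integer $C$ bounds $2^n\PPM(y_1^n)$. Let $R$
  use the conditional distributions of $Q$ until the first prefix $w$
  with $2^{|w|}\PPM(w)>C$, and those of $\PPM$ from then on. Whether or
  not the switch occurs, $\inf_nR(x_1^n)/\PPM(x_1^n)>0$ on each point
  $x$, so $R$ is $1$-universal. On $y$ the switch never occurs.
\end{proof}

\subsection{Kullback-Leibler estimators}
\label{secKL}

Now we come to the step for which condition (\ref{DScond}) was
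introduced in \cite{DS}, the passage from $\rho_n$ to $K_n$.

\begin{Definition}[envelope]
  An envelope is a computable, nondecreasing, unbounded sequence
  $b=(b_n)_{n\ge0}$ of positive reals. A measure $R$ obeys $b$ if
  $-\ln R(a|w)\le b_{|w|}$ for all $a$ and $w$.
\end{Definition}

We apply Proposition \ref{propVovk} with $|t|$ of order $1/b_n$. The
argument is akin to Freedman's comparison of nonnegative sums with
their conditional means \cite{Freedman}. A series similar to
(\ref{Kappa}), and the scale $n/\ln\ln n$, occur in Prokhorov's strong
law for independent variables \cite{Prokhorov}.

\begin{Theorem}[effective series test]
  \label{theoSeries}
  Let $P$ be any measure, $R$ a computable positive measure, and $b$ an
  envelope. Let $x$ be a $1$-$P$-random point with $p_i\le e^{b_i}r_i$
  for all $i$, as is the case if $R$ obeys $b$.
  \begin{enumerate}
  \item[(i)] If $\rho_n=o(n)$, then $\limsup_nK_n/n\le\kappa(b)$.
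  \item[(ii)] If $K_n=o(n)$ and $\kappa(b)<\infty$, then $\rho_n=o(n)$.
  \end{enumerate}
\end{Theorem}
\begin{proof}
  We may assume $\kappa(b)<\infty$. Fix rationals $c>\kappa(b)$,
  $\theta>1$, $\lambda>0$, and put
  \begin{align*}
    n_k:=\lceil\theta^k\rceil,\qquad\beta_k:=b_{n_k},\qquad
    t_k:=\lambda/\beta_k,\qquad\omega_k:=\exp(-cn_{k+1}/\beta_k).
  \end{align*}
  We consider only $k$ so large that $t_k<1$. Monotonicity of $b$ gives
  \begin{align*}
    \sum_{n_k\le n<n_{k+1}}\frac1n\exp\Big(-\frac{cn}{b_n}\Big)
    \ge\omega_k\ln\frac{n_{k+1}}{n_k}.
  \end{align*}
  Hence $\sum_k\omega_k<\infty$. In particular $\omega_k\to0$, so
  $\beta_k=o(n_k)$.

  (i) Apply (\ref{Vovk}) at $n=n_k$, bound each summand by
  (\ref{IneqB}) with $\beta_k$ in place of $b$, and multiply by
  $\beta_k$. We obtain
  \begin{align*}
    (1-t_k)(1-e^{-\lambda})K_{n_k}
    \le\lambda\rho_{n_k}+cn_{k+1}+C\beta_k=cn_{k+1}+o(n_k).
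  \end{align*}
  For $n_{k-1}<n\le n_k$ we have $K_n/n\le K_{n_k}/n_{k-1}$. Thus
  $\limsup_nK_n/n\le c\theta^2/(1-e^{-\lambda})$. Let
  $\lambda\to\infty$, $\theta\to1$, and $c\to\kappa(b)$.

  (ii) Apply (\ref{Vovk}) with $-t_k$ in place of $t_k$, use
  (\ref{IneqC}), and divide by $t_k$. For $n_{k-1}<n\le n_k$ we obtain
  \begin{align*}
    \rho_n\le2e^\lambda K_n+(cn_{k+1}+C\beta_k)/\lambda.
  \end{align*}
  Thus $\limsup_n\rho_n/n\le c\theta^2/\lambda$. Let $\lambda\to\infty$
  and recall (\ref{Lower}).
\end{proof}

Suppose that a $1$-universal measure satisfies (\ref{DScond}) with
$n/\ln\ln n$ in place of $\sqrt{n/\ln n}$. For each rational $c>0$, it
obeys an envelope $b_n\sim cn/\ln\ln n$, for which $\kappa(b)=c$. Hence
it is a $1$-universal KL estimator.

\subsection{Optimality of the series test}
\label{secSpoilt}

To show that Theorem \ref{theoSeries} is exact, we spoil a good measure
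by occasional heavy bets against the symbol $a_1$. First we select the
times and the stakes.

\begin{Proposition}[choice of stakes]
  \label{propStakes}
  For an envelope $b$ with $\kappa(b)>0$, there are computable
  sequences of positive integers $N_j$ and $m_j\to\infty$ such that,
  with $\sigma_j:=N_j/m_j$,
  \begin{gather}
    N_{j+1}\ge2N_j,\qquad\sigma_{j+1}\ge\tfrac32\sigma_j,\qquad
    D\le\sigma_j\le b_{N_j},
    \nonumber\\
    \label{Diverge}
    \sum_je^{-cm_j}=\infty\quad\text{for all }0<c<\kappa(b).
  \end{gather}
\end{Proposition}
\begin{proof}
  Compute integers $\mu_n$ with $n/b_n\le\mu_n\le n/b_n+2$. Let $N_j$
  minimize $\mu_n$ over $2^j\le n<2^{j+1}$ and put $m_j:=\mu_{N_j}$.
  Then $\sigma_j\le b_{N_j}$. The terms of the series in (\ref{Kappa})
  with $2^j\le n<2^{j+1}$ sum to at most $e^{2c}e^{-cm_j}$, so
  (\ref{Diverge}) holds. We secure the other properties in three steps,
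  renumbering after each.

  If $m_j\not\to\infty$, some value $m$ is taken infinitely often. Keep
  only those indices, and then replace $m_j$ by computable integers
  that are at least $m$, tend to infinity, and are $o(\ln j)$. This
  preserves (\ref{Diverge}) and $\sigma_j\le b_{N_j}$.

  Next, since the terms in (\ref{Diverge}) are monotone in $c$, this
  property holds for the even indices or for the odd ones. Keeping that
  class gives $N_{j+1}\ge2N_j$.

  Finally, call $l$ a record if $(2/3)^l\sigma_l\ge(2/3)^j\sigma_j$ for
  all $j<l$. If $l$ is the last record not exceeding $j$, then
  $\sigma_j\le(3/2)^{j-l}\sigma_l$, whence
  $m_j\ge(4/3)^{j-l}m_l\ge m_l+(j-l)/3$. So the series in
  (\ref{Diverge}) is at most $(1-e^{-c/3})^{-1}$ times its part over
  the records. Keeping only the records preserves (\ref{Diverge}) and
  gives $\sigma_{j+1}\ge\frac32\sigma_j$. Deleting finitely many terms
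  gives $\sigma_j\ge D$.
\end{proof}

Call the times $N_j\le i<2N_j$ \emph{round $j$}. The rounds are
disjoint and $\sum_{j:N_j<n}N_j\le2n$, so a cost of $o(N_j)$ per round
adds up to $o(n)$. We say that $R$ \emph{bets} at a time $i$ of round
$j$ if $r_i(a_1)=e^{-\sigma_j}$ and the other symbols share the rest
equally. Each of them then gets at least $1/D$, so for every
distribution $p$,
\begin{align}
  \label{Bet}
  |\KL(p,r_i)-p(a_1)\sigma_j|\le\ln D.
\end{align}
The KL divergence is charged for every bet, whereas the code pays the
stake only for lost bets. Our first strategy exploits this by stopping
at the first loss.

\begin{Proposition}[betting until the first loss]
  \label{propBet}
  Let $b$ be an envelope with $\kappa(b)>0$ and let $V$ be a computable
  positive measure. Define $R$ as follows. In round $j$, it bets at
  times $N_j,N_j+1,\ldots$ until a bet is followed by $a_1$ or
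  $T_j:=\lfloor\sqrt{N_jm_j}\rfloor$ bets have been made. At all other
  times it uses the conditional distributions of $V$. If $P$ is
  memoryless with $P(a_1)=q\in(0,1)$, then $P$-almost surely
  \begin{align}
    \label{Failure}
    \limsup_{n\to\infty}\frac{K_n}{n}
    \ge\frac{q}{-\ln(1-q)}\,\kappa(b).
  \end{align}
\end{Proposition}
\begin{proof}
  Put $\gamma:=-\ln(1-q)$, fix $0<c<\kappa(b)/\gamma$, and let
  $L_j:=\lceil cm_j\rceil$. Since $\sigma_j\to\infty$, we have
  $T_j=o(N_j)$, and $L_j\le T_j$ for large $j$. For these $j$, the
  events that $a_1$ does not occur in $X_{N_j+1}^{N_j+L_j}$ are
  independent and have probabilities at least
  $e^{-\gamma}e^{-c\gamma m_j}$. By (\ref{Diverge}) and the
  Borel-Cantelli lemma, infinitely many of them occur almost surely. On
  the $j$-th event, (\ref{Bet}) gives
  \begin{align*}
    K_{N_j+L_j}\ge L_j(q\sigma_j-\ln D)\ge cqN_j-o(N_j).
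  \end{align*}
  Divide by $N_j+L_j\sim N_j$ and let $c\to\kappa(b)/\gamma$ along a
  sequence.
\end{proof}

We need a good measure $V$ that obeys a prescribed envelope. If
$b_0>\ln D$, put
\begin{align}
  \label{Base}
  V(a|w):=(1-D\delta_{|w|})U(a|w)+\delta_{|w|},\qquad
  \delta_i:=\max\Big\{e^{-b_i},\frac1{i+2D}\Big\}.
\end{align}
Since $D\delta_i<1$ and $\delta_i\to0$, we have
$-\ln V(x_1^n)\le-\ln U(x_1^n)+o(n)$, so $V$ is $1$-universal. It obeys
$b$ and also the envelope $\ln(i+2D)$, for which $\kappa=0$. By Theorem
\ref{theoSeries}(i), $V$ is a $1$-universal KL estimator. A measure
obtained from $V$ by inserting bets still obeys $b$.

Our second strategy works the other way round. It bets only when a loss
is unlikely, yet it occasionally loses every bet of a round.

\begin{Proposition}[betting on unlikely losses]
  \label{propReverse}
  If $b$ is an envelope with $b_0>\ln D$ and $\kappa(b)=\infty$, then
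  some $1$-universal KL estimator $R$ obeys $b$ and is not a
  $1$-universal measure. In fact, $-\frac1n\ln R(X_1^n)\not\to h_{P_0}$
  almost surely for a computable stationary ergodic source $P_0$.
\end{Proposition}
\begin{proof}
  Consider the Markov chain on $\{0,1,\ldots\}$ which moves from $m$ to
  $m+1$ with probability $1/(m+2)$, emitting $a_1$, and otherwise moves
  to $0$, emitting $a_2$. It is irreducible and has the stationary
  distribution $1/[(e-1)(m+1)!]$. The law $P_0$ of its stationary
  output is computable and ergodic, and $h_{P_0}\le\ln2$. After a past
  ending with $a_2a_1^\ell$, the symbol $a_1$ has probability
  $1/(\ell+2)$. Here and below, an exponent on a symbol or a bracketed
  string denotes repetition. After any past, $a_2a_1^{\ell+1}$ has
  probability at least $1/[2(\ell+2)!]$.

  We will bet only on data that resemble $P_0$. Compute rationals
  $\hat P_\ell(v)$ within $1/\ell$ of $P_0(v)$. Call a string
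  \emph{$\ell$-typical} if every $v$ with $1\le|v|\le\ell$ occurs in it
  with a relative frequency within $2/\ell$ of $\hat P_\ell(v)$. This
  property is decidable. If $\sigma_j\ge\ell+2$, let $F_{j,\ell}$ be
  the event that $X_1^{N_j}$ is $\ell$-typical and is followed by
  $(a_2a_1^{\ell+1})^{m_j}$. Otherwise let $F_{j,\ell}$ be empty. This
  event is determined by $X_1^{2N_j}$, hence by $X_1^{N_{j+1}}$.

  For fixed $\ell\ge1$, the ergodic theorem shows that almost surely,
  for all large $j$,
  \begin{align*}
    P_0(F_{j,\ell}\mid X_1^{N_j})\ge[2(\ell+2)!]^{-m_j}.
  \end{align*}
  These bounds have an infinite sum by (\ref{Diverge}). By L\'evy's
  conditional Borel-Cantelli lemma, $F_{j,\ell}$ occurs for infinitely
  many $j$ almost surely. Hence we can compute, by search, indices
  $1=J_1<J_2<\cdots$ with
  \begin{align*}
    P_0\Big(\bigcup_{J_\ell\le j<J_{\ell+1}}F_{j,\ell}\Big)>1-2^{-\ell}.
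  \end{align*}
  Put $\ell_j:=\ell$ for $J_\ell\le j<J_{\ell+1}$. Then
  $\ell_j\to\infty$, and $P_0$-almost surely $F_{j,\ell_j}$ occurs for
  infinitely many $j$.

  If $x_1^{N_j}$ is $\ell_j$-typical, let $R$ bet at those times $i$ of
  round $j$ at which $x_{N_j+1}^i$ ends with $a_2a_1^{\ell_j}$,
  stopping after $m_j$ bets. In all other cases let $R$ use the
  conditional distributions (\ref{Base}). Then $R$ is computable and
  obeys $b$.

  Let $P$ be stationary ergodic and let $x$ be $1$-$P$-random. If
  $P\ne P_0$, then some string has a limiting frequency in $x$
  different from its $P_0$-probability. Since $\ell_j\to\infty$, only
  finitely many bets are made on $x$. If $P=P_0$, then by (\ref{Bet})
  the bets of round $j$ contribute to $K_n$ at most
  \begin{align*}
    m_j\Big(\frac{\sigma_j}{\ell_j+2}+\ln D\Big)=o(N_j).
  \end{align*}
  The remaining times contribute $o(n)$, as $V$ is a $1$-universal KL
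  estimator. In both cases $K_n=o(n)$.

  On $F_{j,\ell_j}$, however, $m_j$ bets are made in round $j$ and each
  is followed by $a_1$. Therefore
  $-\ln R(X_1^{2N_j})+\ln R(X_1^{N_j})\ge m_j\sigma_j=N_j$. If
  $-\frac1n\ln R(X_1^n)$ tended to $h_{P_0}$, the left side would be
  $(h_{P_0}+o(1))N_j$. This is impossible for infinitely many $j$,
  because $h_{P_0}<1$.
\end{proof}

The pieces combine into the main theorem.

\begin{Theorem}[coding versus KL estimation]
  \label{theoMain}
  Let $b$ be an envelope with $b_0>\ln D$.
  \begin{enumerate}
  \item[(i)] We have
    \begin{align*}
      \sup_{R,P,x}\ \limsup_{n\to\infty}\frac1n\sum_{i<n}\KL(p_i,r_i)
      =\kappa(b),
    \end{align*}
    where $R$ ranges over $1$-universal measures obeying $b$, $P$ over
    stationary ergodic measures, and $x$ over $1$-$P$-random points.
    Thus all $1$-universal measures obeying $b$ are $1$-universal KL
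    estimators if and only if $\kappa(b)=0$.
  \item[(ii)] All $1$-universal KL estimators obeying $b$ are
    $1$-universal measures if and only if $\kappa(b)<\infty$.
  \end{enumerate}
\end{Theorem}
\begin{proof}
  (i) The upper bound is Theorem \ref{theoSeries}(i) with Proposition
  \ref{propErgodic}. For the lower bound we may assume $\kappa(b)>0$.
  Take $R$ from Proposition \ref{propBet} with $V$ as in (\ref{Base}).
  It obeys $b$ and loses at most one bet per round. So on every point,
  \begin{align*}
    \ln\frac{V(x_1^n)}{R(x_1^n)}
    \le\sum_{j:N_j<n}(\sigma_j+T_j\ln D)=o(n),
  \end{align*}
  and $R$ is $1$-universal. Now let $q\to0$ in (\ref{Failure}).

  (ii) Combine Theorem \ref{theoSeries}(ii) with Propositions
  \ref{propErgodic} and \ref{propReverse}.
\end{proof}

\subsection{Dominating measures}
\label{secDomination}

Our proofs relativize to any oracle, and almost every point is random
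relative to a fixed oracle. Hence Theorem \ref{theoSeries} and
Proposition \ref{propBet} hold almost surely without any computability
assumptions. In this setting $R$ needs to be positive only on strings
of positive $P$-probability. This settles the question of Ryabko and
Hutter \cite[Section 3]{RH} on the average KL divergence.

\begin{Theorem}[dominance with decreasing coefficients]
  \label{theoDomination}
  Let $b$ be a nondecreasing unbounded sequence of positive reals. Then
  $\kappa(b)=0$ if and only if $K_n/n\to0$ holds $P$-almost surely for
  all measures $P$ and $R$ such that $R(w)\ge e^{-b_{|w|}}P(w)$ for all
  $w$. In particular, $b_n=o(n/\ln\ln n)$ is sufficient, whereas
  $b_n=o(n)$ is not.
\end{Theorem}
\begin{proof}
  Let $\kappa(b)=0$. As seen in the proof of Theorem \ref{theoSeries},
  this implies $b_n=o(n)$. By (\ref{Lower}), almost surely there is an
  integer $C>0$ with $-C\le\rho_n\le b_n$ for all $n$. If $p_i(a)>0$,
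  then
  \begin{align*}
    \frac{p_i(a)}{r_i(a)}=e^{-\rho_i}\frac{P(x_1^ia)}{R(x_1^ia)}
    \le e^{C+b_{i+1}}.
  \end{align*}
  For $b_i':=C+b_{i+1}$ we eventually have
  $i/b_i'\ge(i+1)/(4b_{i+1})$, so $\kappa(b')=0$. Theorem
  \ref{theoSeries}(i) gives $K_n/n\to0$.

  Let $\kappa(b)>0$. Apply Proposition \ref{propBet} to $b/3$, with
  $V=P$ being the uniform measure. Almost surely $\limsup_nK_n/n>0$.
  The actual symbol receives probability at least $1/D$ from $R$,
  except at no more than one lost bet per round. Since
  $\sigma_{j+1}\ge\frac32\sigma_j$ and $\sigma_j\le b_{N_j}/3$, we have
  $\rho_n\le\sum_{j:N_j<n}\sigma_j\le b_n$ on every point.
\end{proof}

Ryabko and Hutter also conjectured that if the average KL divergence of
a measure $Q$ vanishes $P$-almost surely, then so does that of
$(Q+R)/2$ for every $R$ \cite[Section 4]{RH}. The last construction
refutes this. Take $\X=\{-1,1\}$ and $b_n\sim n(\ln\ln n)^{-1/2}$. Then
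$\kappa(b)=\infty$, so the above $P$ and $R$ satisfy
$\limsup_nK_n/n=\infty$ almost surely. Let
$Q(a|x_1^i)=(1+a\delta_i)/2$ with $0<\delta_i<1$ and
$\delta_i\sim(\ln\ln i)^{-1/8}$. The one-step divergences of $Q$ tend
to zero. By the Taylor expansion and Hoeffding's inequality,
$\ln[P(X_1^n)/Q(X_1^n)]\sim\frac n2(\ln\ln n)^{-1/4}$ almost surely.
Hence eventually $Q(X_1^n)\le e^{-b_{n+1}}2^{-n-1}\le R(X_1^na)$ for
both symbols $a$. From then on, the conditional probabilities of
$(Q+R)/2$ are at most twice those of $R$, so its average KL divergence
is unbounded as well.

The supremum in Theorem \ref{theoMain}(i) is approached by memoryless
sources with a rare symbol. We do not know the exact worst case for an
arbitrary fixed stationary ergodic source. In particular, it is open
whether that worst case is positive for every source of positive
entropy as soon as $\kappa(b)>0$.

\begin{thebibliography}{99}
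\bibitem{Freedman} D.~Freedman. Another note on the Borel-Cantelli
  lemma and the strong law, with the Poisson approximation as a
  by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
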